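# The Exact Limits of Bias Correction: Bias–Variance Frontiers for Misclassified and Rounded Responses in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulation-based bias correction is often applied to regression models with many covariates, but it is not known how much bias can be removed in this setting, or at what cost. We answer both questions when the ratio $p/n$ of dimension to sample size has a positive limit. The response is discrete and may be misclassified or rounded. The design is Gaussian, and bias is computed with the design held fixed. We determine the exact asymptotic trade-off between bias and variance over all estimators, and show that a damped iterative bootstrap attains it. The trade-off is governed by the limiting spectrum of the operator that estimates and then simulates, which we characterize by an explicit recursion. Its low-bias end has a phase transition: beyond an explicit threshold, every estimator of bounded variance retains a positive bias, whose smallest value we compute. This can occur for arbitrarily small $p/n$. The results hold at every limiting ratio for log-concave likelihoods, and at almost every ratio otherwise.

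## 1 Introduction

The bias of a regression estimator becomes important when the number of covariates $p$ is comparable to the sample size $n$ (see e.g., Sur and Candès, 2019). It is harder still to correct analytically when responses are misclassified or rounded. A convenient remedy is to simulate data from the fitted model, refit, and adjust. The iterative bootstrap (Kuk, 1995), indirect inference (Gouriéroux et al., 1993) and the Just Identified iNdirect Inference estimator (JINI) of Zhang et al. (2022) all work in this way.

Zhang et al. (2022) bound the bias of JINI when $p/n\to0$, and give a condition under which it vanishes. Such results concern one method, in a regime where correction costs no first-order variance. In this paper we let $p/n\to\kappa>0$ and determine what any method can achieve.

### 1.1 A Motivating Example

The main example of Zhang et al. (2022) is a logistic regression with misclassified responses, with $p=45$ and $n=395$. Among the seven coefficients in their Table 1, the largest absolute bias is 0.31 for the Maximum Likelihood Estimator (MLE) and 0.016 for JINI. The standard errors of JINI are smaller as well. This suggests that enough simulation might always remove the bias, and that misclassification is the main difficulty.

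For Gaussian designs, Section 6 shows that neither is true. When $\kappa$ is small relative to the signal strength, the bias can be removed at a finite cost in variance. But for every $\kappa>0$, a sufficiently strong signal creates a bias that no estimator of bounded variance can remove. The size of this bias does not depend on the misclassification rates.

### 1.2 Main Results and Contributions

Our main result (Theorems 1 and 2) gives the limit of the minimax value of squared bias plus $t$ times variance, for every $t>0$. This determines the optimal trade-off with exact constants. It rests on a nonlinear analogue of the Marchenko–Pastur law, for a random operator acting on functions of the parameter. Neither a canonical link nor a concave log-likelihood is required.

We then solve for the low-bias end of the trade-off. Theorem 3 gives the smallest bias compatible with bounded variance, as a root of a scalar equation. Theorem 4 gives the smallest variance compatible with vanishing bias.

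### 1.3 Related Work

The closest result is that of Barbier et al. (2019), who computed the limiting Bayes risk of generalized linear models. This is the single value $t=1$ of our criterion, and their overlap theorem is an input to our proof. For linear models, exact minimax risks follow from random matrix theory (Dicker, 2016). Sur and Candès (2019) and Sterzinger and Kosmidis (2023) describe particular logistic estimators in the proportional regime. Their rescalings remove the bias on average over the design, which is weaker than removing it given the design.

Higher-order corrections with $p=o(n)$ are studied, for example, by Koltchinskii (2022) and Lin et al. (2024). Inequalities between bias and variance are given by Doss and Sethuraman (1989), Low (1995) and Derumigny and Schmidt-Hieber (2023). To our knowledge, the exact trade-off has not been obtained for any nonlinear regression model in proportional dimension.

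The idea of iterating a posterior predictive correction is due to Dhaene and Weidner (2023), who build on Bonhomme (2012); see also Beyhum et al. (2026) and Bonhomme et al. (2026). Dhaene and Weidner work with panel data, and leave open how to trade bias against variance. Our estimator is a damped form of their iteration. The spectral description of the underlying Markov chain is standard (Liu et al., 1994).

Our proof uses the cavity method (Talagrand, 2011) and the Gaussian projection argument of Diaconis and Freedman (1984). The resulting recursion resembles the memory equations of spin glass dynamics (Sompolinsky and Zippelius, 1982).

### 1.4 Organization

Section 2 defines the estimator and Section 3 gives the frontier. Sections 4 and 5 treat its low-bias end, and Section 6 returns to the example. Section 7 concludes, and Section 8 states and discusses the assumptions. All proofs are in the supplementary materials.

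## 2 Damped Iterative Bootstrap Estimator

Let $X$ be an $n\times p$ matrix with rows $x_i^\top$ and independent $N(0,1/p)$ entries. Given $X$, the responses are independent with values in a finite set, and
$$
\Pr(Y_i=y\mid X)=f_y(x_i^\top\theta),\qquad \theta\in\Theta=\{\theta:\|\theta\|^2=p\gamma^2\}.
$$
The known functions $f_y$ include any misclassification or rounding, and $\gamma>0$ is the signal strength. We write $\ell_y=\log f_y$, and $Z,Z'$ denote independent standard normal variables. The squared bias and the variance of a possibly randomized estimator $T$ are
$$
B_n(T)=\sup_{\theta\in\Theta}\frac1p\,\mathbb E\|\mathbb E_\theta(T\mid X)-\theta\|^2,\qquad
V_n(T)=\sup_{\theta\in\Theta}\frac1p\,\mathbb E_\theta\|T-\mathbb E_\theta(T\mid X)\|^2 .
$$
As is usual in bias correction, the bias is computed at the observed design. Only its squared size is averaged over designs.

Give $\theta$ the uniform distribution on $\Theta$, and take $\hat\pi=\mathbb E(\theta\mid X,Y)$ as the initial estimator. Keeping $X$ fixed and starting from $Y^0=Y$, alternately draw $\theta^k$ from the posterior given $Y^k$ and simulate $Y^{k+1}$ at $\theta^k$:
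$$
Y^0\to\theta^0\to Y^1\to\theta^1\to\cdots. \tag{1}
$$
This chain is stationary and reversible. Let $\mathsf ST=\mathbb E\{T(X,Y^1)\mid X,Y^0\}$. For $t>0$, we define $\hat\theta_t$ as the solution of
$$
T=\hat\pi+(1-t)(T-\mathsf ST). \tag{2}
$$

To analyze it, equip random vectors with the inner product $\mathbb E(a^\top b)/p$. The operator $\mathsf KT=\mathbb E(T\mid X,\theta)$ has adjoint $\mathsf K^*=\mathbb E(\,\cdot\mid X,Y)$, and $\mathsf S=\mathsf K^*\mathsf K$. Hence $0\le\mathsf S\le\mathsf I$, and (2) has a unique solution.

Let $\nu_n$ be the spectral measure of $\mathsf K\mathsf K^*$ at the vector $\theta$. It has mass $\gamma^2$ on $[0,1]$. With $\hat\pi^k=\hat\pi(X,Y^k)$, its moments are
$$
\int\lambda^{m+1}d\nu_n(\lambda)=\mathbb E R_m,\qquad R_m=(\hat\pi^0)^\top\hat\pi^m/p. \tag{3}
$$

**Remark 1.** For $t\le1$, the right side of (2) is a contraction with factor $1-t$. Its $k$th iterate from $\hat\pi$ is a linear combination of $\mathbb E(\theta^j\mid X,Y^0)$, $j\le k$, with coefficients depending only on $k$ and $t$. So the number of posterior draws and simulated samples needed for a given accuracy does not grow with $n$ or $p$.

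## 3 The Bias–Variance Frontier

For $v\in[0,\gamma^2]$, set $q=\gamma^2-v$ and
$$
\bar f_y(\omega)=\mathbb Ef_y(\omega+\sqrt vZ),\qquad g(y,\omega)=\partial_\omega\log\bar f_y(\omega).
$$
With $\omega\sim N(0,q)$ and $y$ drawn from $\bar f(\omega)$, define
$$
I(v)=\mathbb Eg^2,\qquad A(v)=\mathbb E(\partial_\omega g)^2,\qquad \Lambda(v)=\gamma^2vI(v)/q\quad(q>0).
$$
From now on, $v$ is the limit of $\mathbb E\|\hat\pi-\theta\|^2/p$. It lies in $(0,\gamma^2)$ and solves $\Lambda(v)=\kappa$. If there are several roots, the variational formula of Barbier et al. (2019) selects it.

To guess the limit of $\nu_n$, delete one observation from the chain (1). Its row $x$ is then independent of the chain. So $\omega_k=x^\top\hat\pi^k$ and $\eta_k=x^\top\theta^k$ are conditionally Gaussian, with covariances that should approach the limiting moments $c_l$. Restoring the observation reweights this Gaussian law.

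Formally, let $c_0=\gamma^2$, $c_1=q$, $c_2,\ldots$ be real numbers. In the list $\omega_0,\eta_0,\omega_1,\eta_1,\ldots$, assign to two terms the covariance $c_l$, where $l$ counts the $\omega$'s between them, endpoints included. Thus $\eta_j,\eta_k$ have covariance $c_{|j-k|}$, and $\omega_j,\omega_k$ have covariance $c_{|j-k|+1}$. We call $(c_l)$ *admissible* if this defines a centered Gaussian law $\mathbb G$.

The *scalar process* starts from $\omega_0\sim N(0,q)$ and $y_0\sim\bar f(\omega_0)$. For $k\ge0$, it repeats three steps:

1. Draw $\eta_k$ from the density proportional to $f_{y_k}(\eta)\exp\{-(\eta-\omega_k)^2/(2v)\}$.
2. Draw $y_{k+1}$ from $f(\eta_k)$.
3. Draw $\omega_{k+1}$ from its conditional law under $\mathbb G$ given $(\omega_0,\eta_0,\ldots,\omega_k,\eta_k)$.

For this process, put $g_k=g(y_k,\omega_k)$ and $d_k=\mathbb E(g_0g_k)/\kappa$. Note that $d_k$ depends only on $c_0,\ldots,c_{k+1}$.

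**Theorem 1.** *Under Assumptions A, B and C in Section 8, exactly one admissible sequence satisfies*
$$
c_{m+1}=\gamma^2\sum_{k=0}^m(c_{m-k}-c_{m-k+1})\,d_k,\qquad m\ge0. \tag{4}
$$
*It is the moment sequence of a measure $\nu$ on $[0,1]$. Moreover, $R_m\to c_{m+1}$ in probability for every $m$, and $\nu_n\to\nu$ weakly.*

The moments can be computed one at a time, since the proof shows that each is the fixed point of a scalar contraction. In a linear model with a Gaussian prior and unit Gaussian noise, $\mathsf K\mathsf K^*$ multiplies $\theta$ by $\gamma^2X^\top X(I_p+\gamma^2X^\top X)^{-1}$. The counterpart of $\nu$ is then an image of the Marchenko–Pastur law. In nonlinear models no such matrix is available, and (4) takes its place.

Write $\lambda_t=t+(1-t)\lambda$, and define
$$
\mathcal R(t)=\int\frac{t(1-\lambda)}{\lambda_t}\,d\nu,\qquad
B(t)=\int\frac{t^2(1-\lambda)^2}{\lambda_t^2}\,d\nu,\qquad
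V(t)=\int\frac{\lambda(1-\lambda)}{\lambda_t^2}\,d\nu .
$$

**Theorem 2.** *Under Assumptions A, B and C, for every $t>0$,*
$$
\inf_T\{B_n(T)+tV_n(T)\}\to\mathcal R(t)=B(t)+tV(t),
$$
*where the infimum is over all estimators. It is attained by $\hat\theta_t$ for every $n$, and $B_n(\hat\theta_t)\to B(t)$ and $V_n(\hat\theta_t)\to V(t)$.*

The curve $t\mapsto(B(t),V(t))$ is therefore the asymptotic frontier. No estimator can improve one coordinate of a point on it without worsening the other. This applies to JINI, to the bootstrap iterated any number of times, and to analytical corrections, whatever the initial estimator.

## 4 The Irreducible Bias

Let $a_*$ be the infimum of $\liminf B_n(T_n)$ over all sequences with $\sup_nV_n(T_n)<\infty$. These include all estimators confined to a ball of radius $O(\sqrt p)$. Letting $t\to0$ in Theorem 2 shows that $a_*=\nu\{0\}$.

An atom of size $a$ corresponds to a component $\sqrt aZ$ of the linear predictor on which the other observations carry no information. The mean of any function of the remaining response is a linear combination of the $f_y$. What matters is how well these combinations reproduce $Z$.

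For $0<a\le\gamma^2$ and $u\in\mathbb R$, let $\Pi_uZ$ be the $L^2$ projection of $Z$ on the span of the variables $f_y(u+\sqrt aZ)$. Define
$$
\rho(a)=\mathbb E(\Pi_uZ)^2,\qquad u\sim N(0,\gamma^2-a)\ \text{independent of }Z.
$$
For binary responses, $\rho(a)$ is the average over $u$ of the squared correlation between $Z$ and $f_1(u+\sqrt aZ)$.

**Theorem 3.** *Under Assumptions A, B and C,*
$$
a_*=\max\{a\in(0,v]:\ \rho(a)\le\kappa(1-a/\gamma^2)\}, \tag{5}
$$
*with $a_*=0$ if the set is empty. If $a_*>0$, the inequality in (5) is an equality at $a_*$.*

If $\rho$ were identically one, as in a linear model, (5) would give $\gamma^2(1-1/\kappa)_+$. This is the bias caused by the null space of $X$. With finitely many response values, $\rho$ can be much smaller. An irreducible bias can then appear although $X$ has full column rank and $\theta$ is identified.

## 5 The Price of Vanishing Bias

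Let $s_*$ be the infimum of $\liminf V_n(T_n)$ over all sequences with $B_n(T_n)\to0$, where $\inf\emptyset=\infty$. An estimator with variance $s$ and no bias measures the linear predictor of a deleted observation with Gaussian error of variance $s$. This leads to a scalar measurement error problem.

For $s\ge s_0=\gamma^2v/q$, put $w=(1/v-1/s)^{-1}\le\gamma^2$. Let $u\sim N(0,\gamma^2-w)$ be independent of $Z,Z'$, and set
$$
\eta=u+\sqrt wZ,\qquad z=\eta+\sqrt sZ',\qquad y\sim f(\eta).
$$
Here $u$ represents the remaining, biased, information about $\eta$. Define
$$
J(s)=\sup\big\{2\,\mathbb E[\psi\,\ell_y'(\eta)]-\mathbb E\psi^2:\ \psi=\psi(y,z,u)\in L^2,\ \mathbb E(\psi\mid\eta,u)=0\big\}.
$$

**Theorem 4.** *Under Assumptions A, B and C,*
$$
s_*=\int\frac{1-\lambda}{\lambda}\,d\nu=\min\{s\ge s_0:\ sJ(s)\ge\kappa\},
$$
*with $s_*=\infty$ if the set is empty. If $s_*$ is finite, it is attained by $\hat\theta_{t_n}$ when $t_n\to0$ slowly enough.*

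Theorems 3 and 4 decide which of three cases holds. If $s_*<\infty$, the bias can be removed at finite variance. If $a_*=0$ and $s_*=\infty$, it can be made arbitrarily small, but the variance then diverges. If $a_*>0$, it stays bounded away from zero under every fixed bound on the variance.

## 6 Logistic Regression with Misclassified Responses

Let $\sigma(\eta)=e^\eta/(1+e^\eta)$ and $f_1=\alpha_0+(1-\alpha_0-\alpha_1)\sigma$. The false positive and false negative rates $\alpha_0,\alpha_1\ge0$ are known, with $\alpha_0+\alpha_1<1$.

**Corollary 1.** *For this model, under Assumption A:*

1. *Whenever Assumption C holds, $a_*$ equals its value without misclassification.*
2. *For every $\kappa>0$, there are $\epsilon,\gamma_0>0$ such that $a_*\ge\epsilon\gamma^2$ for all $\gamma\ge\gamma_0$ and all misclassification rates.*
3. *For every $\gamma,\alpha_0,\alpha_1$, there is $\kappa_0>0$ such that $s_*<\infty$ whenever $\kappa\le\kappa_0$ and Assumption C holds.*

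The first result holds because $\rho$ depends only on the span of the $f_y$, which invertible misclassification preserves. Rounding differs in this respect: merging categories shrinks the span, and so can lower $\rho$.

## 7 Conclusions

We have determined the optimal trade-off between fixed-design bias and variance for discrete regression in proportional dimension. A simulation-based correction attains it, and two scalar criteria determine whether the bias can be removed and at what cost.

The results have limitations. The design is Gaussian, and bias and variance are averaged over coordinates. The lower bounds remain valid when $\gamma$ is unknown, but $\hat\theta_t$ uses its value. The estimator also requires posterior draws, whose cost we have not studied. How far JINI lies from the frontier remains open.

## 8 Technical Conditions

**Assumption A.** The entries of $X$ are independent $N(0,1/p)$ variables, $p/n\to\kappa\in(0,\infty)$, and $\gamma>0$ is fixed.

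A known covariance matrix can be handled by whitening, with errors measured in the corresponding norm. We do not require $p<n$.

**Assumption B.** The response takes finitely many values. Each $f_y$ is positive and twice continuously differentiable, and $|\ell_y''|\le M$ for a constant $M$. For $\eta\sim N(0,\gamma^2)$, we have $\mathbb E\{\eta f_y(\eta)\}\ne0$ for some $y$.

This covers logistic and probit regression, their ordered versions, and the model of Section 6. It also covers the rounded beta regression of Zhang et al. (2022) when the precision is known. There each cell probability has the form $\sigma^j(1-\sigma)^kG(\sigma)$, with $G$ smooth and positive on $[0,1]$. The last condition rules out a sign ambiguity in $\theta$.

**Assumption C.** (i) For two independent posterior draws $\theta,\theta'$, the overlap $\theta^\top\theta'/p$ converges in probability to a constant $q=\gamma^2-v$, along every sequence with $p/n\to\kappa$. (ii) We have $\chi\equiv v^2A(v)/\kappa<1$.

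These are the replica symmetry and de Almeida–Thouless conditions of spin glass theory. They exclude at most a null set of ratios.

**Proposition 1.** *Under Assumptions A and B, Assumption C holds for Lebesgue almost every $\kappa$. It holds for every $\kappa$ if $\Lambda'>0$ on $(0,\gamma^2)$, and in particular if every $f_y$ is log-concave.*

---

# Supplementary Materials

## A Properties of the scalar process

Fix $m\ge1$ and $c_0,\ldots,c_m$, with $v>0$. The value $r=c_{m+1}$ enters the covariance of $(\omega_0,\eta_0,\ldots,\omega_m)$ only through the pair $(\omega_0,\omega_m)$. Let $\mathcal I$ be the compact interval of values of $r$ for which this matrix is positive semidefinite.

Under $\mathbb G$, the variable $\eta_k-\omega_k$ has variance $v$ and is independent of all terms preceding $\eta_k$. So, relative to $\mathbb G$ and counting measure on the $y_k$, the scalar process up to $(y_m,\omega_m)$ has density
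$$
L=\frac{\prod_{k=0}^{m-1}f_{y_k}(\eta_k)f_{y_{k+1}}(\eta_k)}{\prod_{k=1}^{m-1}\bar f_{y_k}(\omega_k)}. \tag{6}
$$
Both $\mathbb G$ and $L$ are invariant under reversal of the list. Hence $(y_m,\omega_m)$ has the law of $(y_0,\omega_0)$. For $m=0$, we set $\mathcal I=\{q\}$ and $L=\bar f_{y_0}(\omega_0)$, and we allow $v=0$.

Assumption B gives $\bar f_y(\omega)\ge e^{-C(1+\omega^2)}$. If $y\sim f(\omega+\sqrt vZ)$, then $\mathbb E(e^{Z^2/4}\mid y,\omega)\le\sqrt2/\bar f_y(\omega)$. So the conditional moments of $Z$ grow polynomially in $\omega$. The same holds for $g$ and its derivatives, which are polynomials in these moments. In particular,
$$
g=\mathbb E(Z\mid y,\omega)/\sqrt v,\qquad \partial_\omega g=\{\operatorname{var}(Z\mid y,\omega)-1\}/v. \tag{7}
$$

**Lemma 1.** *Let $F(r)=\mathbb E\{g_0(\omega_m+vg_m)\}$ for $r\in\mathcal I$.*

*(a) $F(r)=\kappa\sum_{k=0}^m(c_{m-k}-c_{m-k+1})d_k$.*

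*(b) For $m\ge1$, $|d_m(r)-d_m(r')|\le A(v)|r-r'|/\kappa$ on $\mathcal I$.*

*(c) $d_m$ is continuous in $(c_2,\ldots,c_{m+1})$ over admissible sequences.*

*Proof.* (a) For $m=0$, this follows from $\mathbb E(g_0\mid\omega_0)=0$. For $m\ge1$, orthogonalize the list in order under $\mathbb G$. This writes $\omega_m$ as a linear combination of $\omega_0$, the differences $\eta_k-\omega_k$ with $k<m$, and the innovations of $\omega_1,\ldots,\omega_m$. The coefficient of $\eta_k-\omega_k$ is $(c_{m-k}-c_{m-k+1})/v$.

Under the scalar process, the innovations of the $\omega_k$ still have conditional mean zero given the past. By (7), $\eta_k-\omega_k$ has conditional mean $vg_k$. Multiplying by $g_0$, and using $\mathbb E(g_0\omega_0)=0$ and $v=c_0-c_1$, gives (a).

(b) Let $h(\eta,\omega)=\sum_yf_y(\eta)g(y,\omega)$. Summing (6) over the responses gives
$$
\kappa d_m(r)=\mathbb E_{\mathbb G}\{h(\eta_0,\omega_0)\,h(\eta_{m-1},\omega_m)\,W\},
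$$
where $W\ge0$ depends only on the interior terms $N=(\eta_0,\omega_1,\ldots,\eta_{m-1})$. Given $N$, the pair $(\omega_0,\omega_m)$ is Gaussian. Its marginals do not depend on $r$, and its covariance is $r$ minus a constant.

By Gaussian interpolation, the $r$-derivative of the conditional mean of the two $h$ factors is $\mathbb E_{\mathbb G}(h_0'h_m'\mid N)$, where $h_0'$ and $h_m'$ are their $\omega$-derivatives. Its absolute value is at most $\mathbb E_{\mathbb G}(h_0'^2+h_m'^2\mid N)/2$. We integrate this bound against $W$ and apply Jensen's inequality to the sums defining $h$. The result is at most
$$
\tfrac12\,\mathbb E\big[\{\partial_\omega g(y_0,\omega_0)\}^2+\{\partial_\omega g(y_m,\omega_m)\}^2\big]=A(v).
$$

(c) The law $\mathbb G$ is weakly continuous in its covariance. The density $L$ is continuous and always integrates to one, so the law of the scalar process is weakly continuous too. The product $g_0g_m$ is uniformly integrable because both factors have a fixed law with finite moments. ∎

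## B The cavity equation

**Lemma 2.** *Suppose that Assumptions A, B and C(i) hold. Let $m\ge0$, and suppose that $R_k\to c_{k+1}$ in probability for all $k<m$, along every sequence with $p/n\to\kappa$. Then every subsequential limit in law $R$ of $R_m$ satisfies, almost surely,*
$$
R\in\mathcal I,\qquad R=\gamma^2F(R)/\kappa .
$$

For $m=0$, the conclusion is $q=\gamma^2vI(v)/\kappa$. This excludes $v=0$. It also excludes $v=\gamma^2$, because $I(\gamma^2)>0$ by Assumption B. Thus $\Lambda(v)=\kappa$, and we may use $v>0$ when $m\ge1$.

*Proof. Step 1: inner products.* Let $\Gamma=\operatorname{cov}(\theta\mid X,Y)$. We have
$$
\operatorname{var}(\theta^\top\theta'\mid X,Y)\ge\operatorname{tr}\Gamma^2,\qquad \mathbb E(\theta^\top\theta'\mid X,Y)=\|\hat\pi\|^2 .
$$
So Assumption C(i) gives $\mathbb E\|\Gamma\|_{\rm op}=o(p)$ and $R_0\to q$ in probability.

Let $b$ be a function of $X$ and the chain up to $Y^k$, with $\|b\|^2\le p\gamma^2$. A conditional variance bound gives $b^\top(\theta^k-\hat\pi^k)=o_P(p)$. By reversibility, $b^\top(\theta^k-\hat\pi^{k+1})=o_P(p)$ if $b$ instead depends on the chain from $Y^{k+1}$ onward.

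It follows that every entry of the Gram matrix of $(\hat\pi^0,\theta^0,\ldots,\hat\pi^m)/\sqrt p$, except possibly the corner entry $R_m$, converges to the covariance prescribed in Section 3.

*Step 2: an identity.* Let $\varepsilon_i=\ell'_{Y_i}(x_i^\top\theta)$ and $e=\mathbb E(\varepsilon\mid X,Y)$. Integration by parts on the sphere gives
$$
\frac{p-1}{p\gamma^2}\,\hat\pi=X^\top e-\frac1{p\gamma^2}\,\mathbb E\{\theta\,(\varepsilon^\top X\theta)\mid X,Y\}.
$$
Given $(X,\theta)$, the $\varepsilon_i$ are independent and centered. Hence $\mathbb E(\varepsilon^\top X\theta)^2=O(n)$, and the last term has norm $O_P(1)$. Therefore
$$
R_m=\frac{\gamma^2}{p}\sum_{i=1}^nU_i+o_P(1),\qquad U_i=e_i\,x_i^\top\hat\pi^m . \tag{8}
$$
By Jensen's inequality and stationarity, every moment of $U_i$ is bounded.

*Step 3: deleting two rows.* Define a reference law as follows. Run the chain for the model without rows 1 and 2, and draw $x_1,x_2$ independently of it. Write $\langle\cdot\rangle_k$ for the $k$th posterior in this reduced chain, and $\hat\pi_-^k$ and $\Gamma_-^k$ for its mean and covariance. Put
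$$
\omega_i^k=x_i^\top\hat\pi^k_-,\qquad \eta_i^k=x_i^\top\theta^k,\qquad R_-=(\hat\pi_-^0)^\top\hat\pi_-^m/p .
$$
Step 1 applies to the reduced chain.

Let $\Delta\in\mathbb R^2$ have coordinates $x_i^\top(\theta-\hat\pi^k_-)$. Averaging first over $x_1,x_2$, we obtain for $h\in\mathbb R^2$
$$
\mathbb E\langle e^{\mathrm ih^\top\Delta}\rangle_k\to e^{-v\|h\|^2/2},\qquad
\mathbb E|\langle e^{\mathrm ih^\top\Delta}\rangle_k|^2=\mathbb Ee^{-\|h\|^2\|\theta-\theta'\|^2/(2p)}\to e^{-v\|h\|^2}.
$$
So the posterior law of $\Delta$ converges weakly, in probability, to $N(0,vI_2)$. The $\omega_i^k$ are tight and $\mathbb E\langle\|\Delta\|^2\rangle_k$ is bounded. Consequently, for continuous $H$ of at most linear growth,
$$
\langle H(x_1^\top\theta,x_2^\top\theta)\rangle_k=\mathbb E_{Z,Z'}H(\omega_1^k+\sqrt vZ,\ \omega_2^k+\sqrt vZ')+o_P(1). \tag{9}
$$

*Step 4: restoring the rows.* Let $y_i^k$ denote the responses of the two rows, and let $D_k=\langle\prod_{i=1}^2f_{y_i^k}(x_i^\top\theta)\rangle_k$. By Bayes' rule, the full chain has density
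$$
L_n=D_0\prod_{k=0}^{m-1}\Big\{D_k^{-1}\prod_{i=1}^2f_{y_i^k}(\eta_i^k)f_{y_i^{k+1}}(\eta_i^k)\Big\}
$$
relative to the reference law and counting measure on these responses.

By (9), $D_k=\prod_i\bar f_{y_i^k}(\omega_i^k)+o_P(1)$. Thus $1/D_k=O_P(1)$, and $L_n$ differs by $o_P(1)$ from the product of two copies of (6). The full posterior is the reduced one reweighted by a function bounded by one. Hence
$$
\|\hat\pi^k-\hat\pi^k_-\|\le\|\Gamma_-^k\|_{\rm op}^{1/2}/D_k=o_P(\sqrt p),
$$
and so $R_m=R_-+o_P(1)$. Applying (9) with $f_y'(\eta)$, and then $\eta f_y(\eta)$, in place of one factor of $D_k$ also gives
$$
e_i=g(y_i^0,\omega_i^0)+o_P(1),\qquad x_i^\top\hat\pi^m=\omega_i^m+v\,g(y_i^m,\omega_i^m)+o_P(1).
$$

Pass to a further subsequence on which $R_-$ converges in law under the reference law, with limit $R$. By Step 1, $R\in\mathcal I$. In the limit, the lists of the two rows are conditionally independent given $R$, each with law $\mathbb G$ at $r=R$. The limiting density integrates to one given $R$.

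Le Cam's first and third lemmas therefore apply. All the $o_P(1)$ statements remain true for the full chain. Under that chain, $R_m$ converges in law to $R$, and the two rows become conditionally independent scalar processes with $r=R$.

*Step 5: averaging.* The function $F$ is continuous on $\mathcal I$ by Lemma 1. Extend it to a bounded continuous function on $\mathbb R$. Step 4 and uniform integrability give
$$
\mathbb E\big[\{U_1-F(R_m)\}\{U_2-F(R_m)\}\big]\to0 .
$$
Since the rows are exchangeable, $n^{-1}\sum_iU_i-F(R_m)\to0$ in $L^2$. Together with (8), this proves the lemma. ∎

## C Proof of Theorem 1

We use induction on $m$. The case $m=0$ was shown above. It gives $q=\gamma^2vd_0$, and hence $1+\gamma^2d_0=\gamma^2/v$. For $m\ge1$, equation (4) with $r=c_{m+1}$ is therefore equivalent to
$$
r=v\Big\{c_md_0+\sum_{k=1}^{m-1}(c_{m-k}-c_{m-k+1})d_k\Big\}+v^2d_m(r). \tag{10}
$$
The term in braces does not depend on $r$. By Lemma 1(b), the right side has Lipschitz constant at most $\chi<1$. So (10) has at most one solution in $\mathcal I$, which proves uniqueness.

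By Lemmas 1(a) and 2, every subsequential limit of the bounded variables $R_m$ is almost surely such a solution. Hence a solution exists, and $R_m$ converges to it in probability. By (3), all moments of $\nu_n$ converge. Since $[0,1]$ is compact, $\nu_n$ converges weakly. ∎

## D Proof of Theorem 2

Averaging out any randomization preserves the bias and does not increase the variance. Replacing the suprema by averages over $\Theta$, we obtain, in the inner product of Section 2,
$$
\begin{aligned}
B_n(T)+tV_n(T)&\ge\|\mathsf KT-\theta\|^2+t(\|T\|^2-\|\mathsf KT\|^2)\\
&=\langle T,\{t\mathsf I+(1-t)\mathsf S\}T\rangle-2\langle T,\hat\pi\rangle+\gamma^2 .
\end{aligned}
$$
The right side is minimized by the solution of (2), namely
$$
\hat\theta_t=\mathsf K^*\{t\mathsf I+(1-t)\mathsf K\mathsf K^*\}^{-1}\theta .
$$
This estimator is equivariant under $(X,\theta)\mapsto(XO^\top,O\theta)$ for orthogonal $O$. Its squared bias and variance, averaged over $X$, are therefore constant on $\Theta$, and the inequality is an equality for it.

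The spectral theorem now gives
$$
B_n(\hat\theta_t)=\int(1-\lambda/\lambda_t)^2d\nu_n,\qquad V_n(\hat\theta_t)=\int(\lambda-\lambda^2)\lambda_t^{-2}d\nu_n .
$$
Both integrands are continuous on $[0,1]$, so Theorem 1 completes the proof. ∎

## E A fixed point principle

Atoms and negative moments are not continuous under weak convergence. To compute them, we represent $\nu$ as the fixed point of a map on measures. Let $\mathcal N$ be the weakly compact convex set of measures on $[0,1]$ with mass $\gamma^2$ and first moment $q$. For $\tau\in\mathcal N$, write $\mathcal R_\tau(t)=\int t(1-\lambda)\lambda_t^{-1}d\tau$.

Let $\xi,\xi'$ be independent isonormal Gaussian processes on $L^2(\tau)$. Consider the experiment with parameter $\xi$ and data $(\zeta,y)$, where
$$
\zeta(h)=\xi(\sqrt\lambda\,h)+\xi'(\sqrt{1-\lambda}\,h),\qquad \eta=\xi(1),\qquad y\sim f(\eta).
$$
Given $\zeta$, we have $\eta\sim N(\omega,v)$ with $\omega=\zeta(\sqrt\lambda)$. Thus $g(y,\omega)=\mathbb E\{\ell_y'(\eta)\mid\zeta,y\}$.

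Run the chain (1) in this experiment. If $y$ is omitted, each arrow multiplies correlations by $\sqrt\lambda$, so $(\omega_0,\eta_0,\ldots)$ has the law $\mathbb G$ built from the moments of $\tau$. In particular, these moments are admissible. Including $y$ multiplies this law by (6), which produces the scalar process.

Let $\mathsf K_\tau\psi=\mathbb E(\psi\mid\xi)$ for $\psi\in L^2(\zeta,y)$, and let $\kappa\mu_\tau$ be the spectral measure of $\mathsf K_\tau^*\mathsf K_\tau$ at $g$. Then $d_k=\int\lambda^kd\mu_\tau$. The spectral theorem also gives
$$
\kappa\int\lambda^{-1}d\mu_\tau=\sup_\psi\{2\,\mathbb E[\psi\ell_y'(\eta)]-\mathbb E(\mathsf K_\tau\psi)^2\}, \tag{11}
$$
$$
\kappa\,\mu_\tau\{0\}=\sup_{\psi:\,\mathsf K_\tau\psi=0}\{2\,\mathbb E[\psi\ell_y'(\eta)]-\mathbb E\psi^2\}. \tag{12}
$$

We define a measure $\mathcal T\tau$ of mass $\gamma^2$ by
$$
\frac1{\mathcal R_{\mathcal T\tau}(t)}=\frac1{\gamma^2}+\int\frac{d\mu_\tau}{\lambda_t},\qquad t>0. \tag{13}
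$$
To see that it exists, note that the right side is a nonzero Stieltjes function of $t$. Its reciprocal is therefore a complete Bernstein function (Schilling et al., 2012, Theorems 6.2 and 7.3). That is, the reciprocal has the form
$$
b_0+b_1t+\int_{(0,\infty)}\frac{t}{t+x}\,\beta(dx)
$$
with $b_0,b_1\ge0$ and a positive measure $\beta$. Since it is at most $\gamma^2$, we have $b_1=0$ and $b_0+\beta(0,\infty)\le\gamma^2$. We obtain $\mathcal T\tau$ by setting $\lambda=x/(1+x)$, placing mass $b_0$ at zero, and placing the remaining mass at one.

**Lemma 3.** *We have $\mathcal T\nu=\nu$. Every nonempty closed convex set $\mathcal C\subset\mathcal N$ with $\mathcal T\mathcal C\subset\mathcal C$ contains $\nu$.*

*Proof.* Let $\tilde c_m$ be the moments of $\mathcal T\tau$, and set $x=1-1/t$. Since $\lambda_t=t(1-x\lambda)$, we have for $|x|<1$
$$
\mathcal R_{\mathcal T\tau}(t)=\sum_m(\tilde c_m-\tilde c_{m+1})x^m=\gamma^2-(1-x)\sum_m\tilde c_{m+1}x^m,
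$$
and $\int\lambda_t^{-1}d\mu_\tau=(1-x)\sum_kd_kx^k$. By analyticity in $t$, (13) is thus equivalent to
$$
\tilde c_{m+1}=\gamma^2\sum_{k=0}^m(\tilde c_{m-k}-\tilde c_{m-k+1})d_k,\qquad m\ge0,
$$
where the $d_k$ are computed from $\tau$.

These equations determine the $\tilde c_m$ successively and continuously from the $d_k$, and they give $\tilde c_1=q$. By Lemma 1(c), $\mathcal T$ is a continuous map of $\mathcal N$ into itself. Its fixed points are the measures whose moments solve (4), so $\nu$ is the only one. The Schauder–Tychonoff theorem provides a fixed point in $\mathcal C$. ∎

## F Proof of Theorem 3

If $V_n(T_n)\le C$, Theorem 2 gives $\liminf B_n(T_n)\ge\mathcal R(t)-Ct$. Conversely, $B(t)\le\mathcal R(t)$. Letting $t\to0$ yields $a_*=\nu\{0\}$. Note that $\nu\{0\}\le\int(1-\lambda)d\nu=v$.

Suppose that $\tau\{0\}\ge a>0$. The variable $\xi(1_{\{0\}})$ is independent of $\zeta$ and of the rest of $\xi$. Enlarging the probability space if necessary, we split it into $\sqrt aZ$ and an independent remainder. Then $\eta=u+\sqrt aZ$. Let $\mathcal F$ be generated by the remainder and the rest of $\xi$.

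For bounded $\psi$, put $A_y=\mathbb E\{\psi(\zeta,y)\mid\mathcal F\}$ for each fixed $y$. Gaussian integration by parts gives
$$
\mathsf K_\tau\psi=\sum_yA_yf_y(u+\sqrt aZ),\qquad
\mathbb E[\psi\ell_y'(\eta)]=\mathbb E\sum_yA_yf_y'(\eta)=\frac{\mathbb E(Z\,\mathsf K_\tau\psi)}{\sqrt a}.
$$
So the objective in (11) equals
$$
\rho(a)/a-\mathbb E\big(\mathsf K_\tau\psi-\Pi_uZ/\sqrt a\big)^2 .
$$
Bounded functions are dense in $L^2$. Combining (11) with the limit $t\to0$ in (13), we obtain
$$
\frac1{(\mathcal T\tau)\{0\}}\le\frac1{\gamma^2}+\frac{\rho(a)}{\kappa a}. \tag{14}
$$

Equality holds in (14) when $\tau\{0\}=a$. Indeed, $\mathbb E(e^{\mathrm i\zeta(h)}\mid\mathcal F)$ is a nonzero multiple of $e^{\mathrm i\xi(\sqrt\lambda h)}$, and the functions $\sqrt\lambda h$ are dense in $L^2(\tau|_{(0,1]})$. Hence the $A_y$ range, independently of each other, over a dense subset of $L^2(\mathcal F)$. After truncating the coefficients of $\Pi_uZ$, we see that $\mathsf K_\tau\psi$ can approximate $\Pi_uZ/\sqrt a$ in $L^2$.

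Taking $\tau=\nu$ shows that $a_*$, if positive, satisfies the condition in (5) with equality.

Now let $a$ be any member of the set in (5). The set $\{\tau\in\mathcal N:\tau\{0\}\ge a\}$ is closed and convex, and it contains $v\delta_0+q\delta_1$. The right side of (14) is at most $1/a$, so $\mathcal T$ maps this set into itself. Lemma 3 gives $a_*\ge a$. ∎

## G Proof of Theorem 4

Let $s(\tau)=\int(1-\lambda)\lambda^{-1}d\tau$. This is the increasing limit of $\mathcal R_\tau(t)/t$ as $t\to0$. By Theorem 2, $B_n(T_n)\to0$ implies $\liminf V_n(T_n)\ge s(\nu)$. Conversely, $B(t)\le ts(\nu)$ and $V(t)\le s(\nu)$. A diagonal argument gives $s_*=s(\nu)$ and the claim about attainment.

By Jensen's inequality, $s(\tau)\ge s_0$ on $\mathcal N$, with equality at $\gamma^2\delta_{q/\gamma^2}$. By (13), $s(\mathcal T\tau)=1/\mu_\tau\{0\}$. We claim that
$$
\kappa\mu_\tau\{0\}\ge J(s)\ \text{ if }s(\tau)\le s<\infty,\quad\text{with equality if }s=s(\tau). \tag{15}
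$$

Let $s'=s(\tau)<\infty$. Then $z=\zeta(\lambda^{-1/2})$ equals $\eta+\sqrt{s'}Z'$, with $Z'$ independent of $\xi$. Let $\mathcal H$ be the space of variables $\zeta(h)$ that are uncorrelated with $Z'$. Together, $z$ and $\mathcal H$ generate $\zeta$, and $Z'$ is independent of $(\xi,\mathcal H)$. Put $u=\mathbb E(\eta\mid\mathcal H)$. Adding precisions gives $1/\operatorname{var}(\eta\mid\mathcal H)+1/s'=1/v$.

So $(u,\eta,z,y)$ has the law used to define $J(s')$. Every $\psi$ allowed in that definition satisfies $\mathsf K_\tau\psi=0$. By (12), this proves the inequality for $s=s'$.

For $s>s'$, take an independent standard normal $G$ and form
$$
z_1=z+\sqrt{s-s'}\,G,\qquad z_2=z-s'G/\sqrt{s-s'}.
$$
Their errors are independent, and that of $z_1$ has variance $s$. Repeat the argument with $z_1$ in place of $z$, and with $z_2$ adjoined to $\mathcal H$. Averaging $\psi$ over $G$ preserves the constraint and does not decrease the objective. This proves the inequality in general.

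For the equality, suppose that $\mathsf K_\tau\psi=0$. The variable $\bar\psi=\mathbb E(\psi\mid\xi,\mathcal H)$ is measurable with respect to $\mathcal H_1=\mathcal H+\mathbb R\eta$, and $\mathbb E(\bar\psi\mid\xi)=0$. If $\alpha\eta+\zeta(h)$, with $\zeta(h)\in\mathcal H$, is uncorrelated with $\xi$, then $\alpha+\sqrt\lambda h=0$. This gives $\zeta(h)=-\alpha z$, which forces $\alpha=0$ and $h=0$.

Hence the projections $P_1\xi(h)$ of the variables $\xi(h)$ on $\mathcal H_1$ are dense in $\mathcal H_1$. Since $\mathbb E(\bar\psi e^{\mathrm i\xi(h)})=0$ implies $\mathbb E(\bar\psi e^{\mathrm iP_1\xi(h)})=0$, we conclude that $\bar\psi=0$.

Given $u$, the space $\mathcal H$ is independent of $(\eta,z,y)$. Therefore $\psi_1=\mathbb E(\psi\mid y,z,u)$ also equals $\mathbb E(\psi\mid y,z,u,\eta)$. It satisfies $\mathbb E(\psi_1\mid\eta,u)=0$, and its objective is at least that of $\psi$. This proves (15).

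Taking $\tau=\nu$ gives $s_*J(s_*)=\kappa$ when $s_*<\infty$. Conversely, suppose that $s\ge s_0$ and $sJ(s)\ge\kappa$. The set $\{\tau\in\mathcal N:s(\tau)\le s\}$ is nonempty and convex, and it is closed by lower semicontinuity. It is invariant under $\mathcal T$ by (15). Lemma 3 gives $s_*\le s$. ∎

## H Proof of Proposition 1

We use two published results.

* **Barbier et al. (2019).** Let $\theta\sim N(0,\gamma^2I_p)$ and let $X$ be as in Assumption A. Let $Y_i=\varphi(x_i^\top\theta,W_i)$, where the $W_i$ are i.i.d. and independent of $(X,\theta)$. Suppose that $\varphi$ is bounded, takes nonnegative integer values, and is almost everywhere continuous in its first argument for almost every value of the second. Then, for all but countably many $\kappa$, the absolute overlap $|\theta^\top\theta'|/p$ between $\theta$ and a posterior draw converges in probability to a constant $q(\kappa)$.
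* **Dovbysh and Sudakov (1982).** Consider an infinite positive semidefinite random array whose law is invariant under simultaneous permutations of rows and columns. Its off-diagonal part has the law of $(\langle h_j,h_k\rangle)$, where the $h_j$ are i.i.d. given a random probability measure on a separable Hilbert space.

The first applies with $\varphi$ the quantile function of $f(\eta)$ and uniform $W_i$. The continuity condition follows from Fubini's theorem.

*Step 1: passing to the sphere.* Write the Gaussian parameter as $\varrho\vartheta$, where $\vartheta$ is uniform on $\Theta$ and $\mathbb E(\varrho-1)^2=O(1/p)$. Compare the laws of $(X,\vartheta,Y)$ under the two priors. By convexity and Assumption B,
$$
\mathrm{KL}(P_{\rm sphere}\,\|\,P_{\rm Gauss})\le\tfrac12Mn\gamma^2\,\mathbb E(\varrho-1)^2=O(1).
$$
By the chain rule, adjoining a posterior draw of $\vartheta$ at most doubles this divergence. Events of vanishing probability under the Gaussian prior thus have vanishing probability under the spherical one. So the absolute overlap converges to $q$ in our model too.

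*Step 2: removing the absolute value.* We may assume $q>0$. Take a subsequential limit of the overlap array of infinitely many posterior draws. In its representation, $|\langle h,h'\rangle|=q$ for all $h,h'$ in the support of the random measure, including $h=h'$. The support is therefore contained in a pair $\{h,-h\}$.

Suppose that both points have mass with positive probability. For any $N$, a large enough finite set of draws then contains $N$ of each sign, with probability bounded below independently of $N$. For large $n$, the average of these $2N$ draws has squared norm at most $p\gamma^2/N$.

Now choose $y$ as in Assumption B, and put $b=\sum_ix_i1\{Y_i=y\}$. Then $\|b\|^2=O_P(p)$. By the law of large numbers, $b^\top\theta/p$ converges to a nonzero constant for the true parameter, and hence for every posterior draw. This contradicts the Cauchy–Schwarz inequality for large $N$. So Assumption C(i) holds on a set $\mathcal D$ of ratios with countable complement.

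*Step 3: stability.* The function $\bar f_y$ solves $\partial_v\bar f_y=\frac12\partial_\omega^2\bar f_y$. Direct differentiation gives
$$
(\partial_v-\tfrac12\partial_\omega^2)(\bar f_yg^2)=-\bar f_y(\partial_\omega g)^2 .
$$
Since $\omega$ has variance $\gamma^2-v$, it follows that $I'=-A$, and so
$$
\Lambda'(v)=\frac{\gamma^2}{v(\gamma^2-v)}\{\Lambda(v)-v^2A(v)\}. \tag{16}
$$
On $\mathcal D$, Lemma 2 gives $\Lambda\{v(\kappa)\}=\kappa$. Thus Assumption C(ii) is equivalent to $\Lambda'\{v(\kappa)\}>0$.

For $k=1,2$, the moment $\mathbb E(\theta^\top\theta')^k=\mathbb E\|\mathbb E(\theta^{\otimes k}\mid X,Y)\|^2$ is nondecreasing in $n$. So $v(\kappa)$ is increasing on $\mathcal D$, and continuous there outside a countable set. At its continuity points, difference quotients give $\Lambda'\{v(\kappa)\}\ge0$. By Sard's theorem, the critical values of $\Lambda$ form a null set. This proves the first claim.

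If $\Lambda'>0$ throughout, then $v(\kappa)=\Lambda^{-1}(\kappa)$ on $\mathcal D$, and $\Lambda^{-1}$ is continuous on $(0,\infty)$. For any $\kappa$, the first two moments of the overlap lie asymptotically between their limits at nearby points of $\mathcal D$. Hence they converge to $q$ and $q^2$, and Assumption C holds.

Finally, if every $f_y$ is log-concave, so is every $\bar f_y$. By (7), $-1/v\le\partial_\omega g\le0$. Since $\mathbb E(-\partial_\omega g)=I(v)$, we get $v^2A(v)\le vI(v)<\Lambda(v)$. Then (16) gives $\Lambda'>0$. ∎

## I Proof of Corollary 1

*First result.* The span of $f_0,f_1$ is that of $1,\sigma$, so $\rho$ does not depend on the rates. Consider the model without misclassification, and let $a\in(0,\gamma^2)$. Put $\Phi=\sum_yf_y(u+\sqrt aZ)g(y,u)$, with $g$ computed at variance $a$. Then $\mathbb E(Z\Phi)=\sqrt aI(a)$ and $\mathbb E\Phi^2\le I(a)$. Hence $\rho(a)\ge aI(a)$.

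The inequality in (5) therefore implies $\Lambda(a)\le\kappa$. Since $\Lambda$ is increasing in this model, $a$ is at most its value of $v$. Misclassification can only increase $v$. So the set in (5) is the same in both models.

*Second result.* An estimator based on misclassified responses is a randomized estimator based on the correct ones. It thus suffices to treat the model without misclassification, where Assumption C always holds.

Fix $\epsilon\in(0,1)$ and let $\gamma\to\infty$. Since $\sigma(\gamma x)\to1\{x>0\}$ for $x\ne0$, dominated convergence gives
$$
\rho(\epsilon\gamma^2)\to\mathbb E\big[\operatorname{corr}^2(Z,1\{Z>W\}\mid W)\big],\qquad W\sim N\big(0,(1-\epsilon)/\epsilon\big),
$$
with $W$ independent of $Z$. The squared correlation vanishes as $|W|\to\infty$, so this limit tends to zero with $\epsilon$. Choose $\epsilon$ such that the limit is less than $\kappa(1-\epsilon)$. For large $\gamma$, the value $a=\epsilon\gamma^2$ satisfies the inequality in (5), and $a\le v$ by the preceding argument. Theorem 3 gives $a_*\ge\epsilon\gamma^2$.

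*Third result.* Take $s=1$. For the correct response $y^*$, the conditional score of Stefanski and Carroll (1987) is
$$
\psi^*(y^*,z)=y^*-\sigma(z+y^*-1/2).
$$
The identity $\mathbb E\{e^{z-1/2}h(z)\mid\eta\}=e^\eta\,\mathbb E\{h(z+1)\mid\eta\}$ shows that $\mathbb E(\psi^*\mid\eta)=0$. Inverting the misclassification matrix gives a bounded $\psi(y,z)$ with $\mathbb E(\psi\mid y^*,z)=\psi^*$, so $\mathbb E(\psi\mid\eta)=0$.

Differentiating this identity in $\eta$ yields $\mathbb E[\psi\ell_y'(\eta)]=-\mathbb E\,\partial_z\psi^*>0$. Optimizing over multiples of $\psi$, we obtain $J(1)\ge j$ whenever $s_0\le1$, where $j>0$ does not depend on $\kappa$. Since $I$ is nonincreasing, $s_0=\kappa/I(v)\le\kappa/I(\gamma^2)$. Theorem 4 thus gives $s_*\le1$ for $\kappa\le\min\{j,I(\gamma^2)\}$. ∎
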